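# Signature traps in symmetric nonnegative matrix tri-factorization and their removal by a barrier, with application to assortative stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the block inertial Bregman proximal algorithm (BIBPA) finds communities when it is applied to symmetric nonnegative matrix tri-factorization, $X\approx UVU^T$. The answer depends on the signature of $V$.

For block models with $k$ communities and contrast below an explicit threshold of order $k^{-2}$, every stationary point is a spectral truncation. The local minimizers are the exact fits and the best approximations for the signature of a nonsingular $V$. On dense planted partition graphs, with high probability, a wrong signature traps BIBPA from an open set of starting points.

We then add a vanishing logarithmic barrier that keeps the factors positive and $V$ positive definite. Consider a stochastic block model with a fixed number of communities of comparable size, a positive and positive definite connectivity matrix, and degree of order $d\ge\log n$. If the contrast exceeds the threshold, add a constant to the data. Then, with high probability and for any fixed rank $r\ge k$, every second-order stationary point recovers all but an $O(1/d)$ fraction of the labels after $k$-means rounding. BIBPA converges to such a point from almost every pair of starting points.

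**Keywords.** Symmetric nonnegative matrix tri-factorization, block Bregman proximal algorithm, spurious local minimizers, stochastic block model.

## 1. Introduction

This paper studies the global behavior of the symmetric nonnegative matrix tri-factorization (SymTriNMF) problem. A symmetric matrix $X$ is approximated by $UVU^T$ with $U,V\ge0$. When $X$ is the adjacency matrix of a graph, $U$ is meant to describe communities and $V$ their interactions.

Ahookhosh, Hien, Gillis and Patrinos [1] designed BIBPA with this application in mind, and showed that its bounded sequences converge to critical points. A critical point, however, need not say anything about the graph. We study when the computed factorization contains the communities.

Two obstacles arise. The nonnegativity constraints can hold the factors in a poor position, and a descent method may be unable to change the signs of the eigenvalues of $V$. The first obstacle disappears for block models of low contrast. The second does not, but it can be removed.

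### 1.1. Contribution

Our contribution is threefold.

1. (*Classification of local minimizers*) For block models below an explicit contrast threshold, we describe all local minimizers, in any rank and for any number of nodes (Corollary 3.3). This follows from a criterion that applies to arbitrary data and has the best possible constant (Theorem 3.2 and Proposition 3.4).

2. (*Failure of BIBPA*) On dense planted partition graphs, with high probability, there is an open set of starting points from which BIBPA never estimates the edge probabilities better than a constant matrix does (Theorem 5.1). This holds however strong the communities are.

3. (*Community recovery from almost every start*) For low-contrast positive definite block models, a vanishing barrier removes all misleading second-order stationary points, even under small noise in operator norm (Theorem 3.5). Hence BIBPA with this barrier recovers the communities of sampled graphs of at least logarithmic degree from almost every pair of starting points (Theorem 5.2). A constant shift of the data extends this to any contrast.

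To our knowledge, item 3 is the first recovery guarantee for a local SymTriNMF method that needs no warm start.

### 1.2. Related works

Paul and Chen [18] prove consistency of the *global* minimizer of an orthogonal variant of SymTriNMF; see [6] for related formulations. Guarantees for local methods in nonnegative factorization include recovery from a warm start [15] and second-order stationarity [17]. Zhang [19] proves a benign landscape for rank-one targets and constructs spurious local minimizers for higher ranks. For two communities, a benign landscape is known for a different, sphere-constrained formulation [5].

We use several existing ideas. The system in Definition 2.3 and its derivation from Gordan's alternative are due to Kokol Bukovšek and Šmigoc [10, Theorem 3.2]; see [11] for the rigidity viewpoint. Our addition is a sharp condition under which that system is trivial. Lemma 2.2 is a nuclear-norm analogue of Hopf's eigenvalue inequality [9].

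The unconstrained part of Theorem 3.2 follows ideas of [4, 8, 12], and Section 4 follows [1, 3, 13, 16]. Adding a constant to an adjacency matrix is a known regularization [2].

### 1.3. Organization

Section 2 states the problem and analyzes the constraints. Section 3 describes the minimizers, with and without the barrier. Section 4 treats BIBPA, and Section 5 applies the results to random graphs. Section 6 lists the limitations.

## 2. Problem statement and self-stresses

For $X\in\mathbb S^n$ and $r\ge2$, we consider
$$
\min\ f(U,V):=\tfrac12\|X-UVU^T\|_F^2\quad\text{over } U\in\mathbb R^{n\times r},\ V\in\mathbb S^r,\ U,V\ge0. \tag{2.1}
$$
Symmetry of $V$ is not imposed in [1], but symmetrizing $V$ never increases $f$. Throughout, $Z:=UVU^T$ and $R:=Z-X$. Since $\nabla_Uf=2RUV$ and $\nabla_Vf=U^TRU$, a feasible point is *stationary* exactly when
$$
RUV\ge0,\qquad U^TRU\ge0,\qquad \langle R,Z\rangle=0. \tag{2.2}
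$$

### 2.1. Notation

The space of symmetric $n\times n$ matrices is $\mathbb S^n$. The relations $\ge$ and $>$ are entrywise, while $\succeq$ and $\succ$ refer to the semidefinite order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^T$.

The *signature* $(i_+(V),i_-(V))$ counts the positive and negative eigenvalues of $V$. Note that $i_\pm(Z)\le i_\pm(V)$. We call $Z$ a *spectral truncation* of $X$ if $XZ=Z^2$, which means that $Z$ keeps some eigenpairs of $X$ and discards the others.

The Hoffman–Wielandt inequality gives the following.

**Fact (best approximation for a signature).** Among symmetric $Y$ with $i_\pm(Y)\le s_\pm$, the distance $\|X-Y\|_F$ is minimized by keeping the $s_+$ largest positive and the $s_-$ most negative eigenvalues of $X$, or all of those of a given sign if there are fewer.

### 2.2. Spread and self-stresses

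**Definition 2.1 (spread).** The *spread* $\omega(Z)$ is the infimum of all $\omega$ for which
$$
Z_{ij}=a_ib_j\,(1+\langle\xi_i,\eta_j\rangle),\qquad a_i,b_j>0,\quad \|\xi_i\|\le1,\quad \|\eta_j\|\le\omega,
$$
with vectors in some Euclidean space.

If $\omega(Z)<1$, then $Z>0$. The spread is upper semicontinuous, since a small perturbation of $Z$ can be absorbed into extra coordinates.

**Lemma 2.2 (subdominant eigenvalues).** *Let $\omega(Z)<\omega<1$, and let $T=PZQ$ be square, with $P,Q\ge0$. Then the eigenvalues of $T$, ordered by decreasing modulus, satisfy $\sum_{i\ge2}|\lambda_i|\le\omega|\lambda_1|$.*

*Proof.* Taking convex combinations of the $\xi_i$ and of the $\eta_j$ gives a representation of $T$ of the same form, with weights $a_l,b_l\ge0$. Hence $T$ has the same nonzero eigenvalues as
$$
\mathcal T=\sum_l\pi_l\,y_l\varphi_l,\qquad \pi_l=a_lb_l,\quad y_l=(1,\eta_l),\quad \varphi_l(t,x)=t+\langle\xi_l,x\rangle .
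$$
We may assume $\pi\ne0$. The map $\mathcal T$ sends the nonzero points of the cone $\{\|x\|\le\omega t\}$ to nonzero points of that cone. By Brouwer's theorem it has an eigenvector $e$ there, with eigenvalue $\rho>0$.

Put $[(t,x),(t',x')]=tt'-\langle x,x'\rangle$ and normalize $[e,e]=1$. The first coordinate of $e$ is then at least $1$. On the subspace $e^\perp$ orthogonal to $e$ for this form, $|v|:=\sqrt{-[v,v]}$ is a Euclidean norm.

If $v\in e^\perp$ and $|v|\le1$, then $e\pm v$ lies in $\{\|x\|\le t\}$, where $\varphi_l\ge0$. Therefore
$$
|\varphi_l(v)|\le\varphi_l(e)\,|v|\qquad(v\in e^\perp).
$$

Write $y_l=[y_l,e]e+v_l$ with $v_l\in e^\perp$. Then $[y_l,e]>0$ and $[y_l,e]^2-|v_l|^2=[y_l,y_l]\ge1-\omega^2$. With $c_l=\pi_l\varphi_l(e)/\rho$ we have $e=\sum_l c_ly_l$, so $\sum_l c_l\ge1$. Minkowski's inequality yields
$$
1=\sum_lc_l[y_l,e]\ge\sum_lc_l\sqrt{|v_l|^2+1-\omega^2}\ge\sqrt{\Big(\sum_lc_l|v_l|\Big)^2+1-\omega^2}.
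$$
Thus $\sum_l c_l|v_l|\le\omega$.

On $\mathbb Re\oplus e^\perp$, the map $\mathcal T$ is block triangular. Its diagonal blocks are $\rho$ and $v\mapsto\sum_l\pi_l\varphi_l(v)v_l$. The second block has nuclear norm at most $\rho\sum_l c_l|v_l|\le\omega\rho$, and this bounds the sum of the moduli of its eigenvalues. ∎

**Definition 2.3 (self-stress).** A *self-stress* of a feasible point $(U,V)$ is a pair $\Lambda\in\mathbb R^{n\times r}$, $\Gamma\in\mathbb S^r$ such that
$$
\Lambda,\Gamma\ge0,\qquad M:=U^T\Lambda=\Gamma V,\qquad \operatorname{tr}M=0 .
$$

The trace condition says that $\Lambda$ and $\Gamma$ are supported on the zero entries of $U$ and $V$, respectively.

**Proposition 2.4 (absence of self-stress).** *Let $s\ge2$, $\operatorname{rank}Z\le s$ and $\omega(Z)<(s-1)^{-2}$. Then every self-stress has $\Lambda=0$. If $V$ has no zero row, then also $\Gamma=0$.*

*Proof.* Since $VM=V\Gamma V=M^TV$, we have
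$$
\Lambda^TZ\Lambda=VM^2,\qquad M^3=\Gamma\Lambda^TZ\Lambda .
$$
So $M$ has at most $s$ nonzero eigenvalues, and Lemma 2.2 applies to $M^3$ for some $\omega<(s-1)^{-2}$. Because $M\ge0$, its spectral radius $\rho$ is an eigenvalue. The zero trace and Hölder's inequality give
$$
\rho\le\sum_{i\ge2}|\lambda_i(M)|\le(s-1)^{2/3}\Big(\sum_{i\ge2}|\lambda_i(M)|^3\Big)^{1/3}\le\big((s-1)^2\omega\big)^{1/3}\rho .
$$
Hence $\rho=0$.

Suppose that column $l$ of $\Lambda$ is nonzero. As $Z>0$, we get $(VM^2)_{ll}>0$, so column $l$ of $M^2$ is nonzero. Thus there is an index $m$ with $M_{ml}>0$ such that column $m$ of $M$, and hence of $\Lambda$, is nonzero. Repeating this step produces a cycle in the digraph of $M$, which contradicts $\rho=0$.

Therefore $\Lambda=0$ and $\Gamma V=0$. The last assertion follows from nonnegativity. ∎

### 2.3. Motivating example: block models

A *block model* with $k$ communities is a matrix $X=\Theta B\Theta^T$, where $B\in\mathbb S^k$ is positive and $\Theta\ge0$ has orthonormal columns and no zero row. Each row of $\Theta$ then has exactly one nonzero entry. These matrices are the means of degree-corrected stochastic block models.

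**Definition 2.5 (contrast).** The *contrast* $\beta(B)$ is the infimum of all $\beta$ for which there are $c\ge\mathbf 1$ and $b_a>0$ with $\|B_{:a}/b_a-c\|\le\beta$ for all $a$. We set
$$
\beta_s:=\frac1{(s-1)^2+1}.
$$

For $B=(p-q)I+qJ$ and $\bar p=q+(p-q)/k$, the choice $c=\mathbf 1$, $b_a=\bar p$ gives
$$
\beta(B)\le\sqrt{1-1/k}\;|p-q|/\bar p. \tag{2.3}
$$

**Lemma 2.6 (spread at stationary points).** *Let $X$ be a block model with $\beta(B)<\beta_s$, where $s\ge2$. Suppose that $U,V\ge0$, $UV\ne0$, $RUV\ge0$ and $\langle R,Z\rangle=0$. Then $\operatorname{rank}Z\le k$ and $\omega(Z)<(s-1)^{-2}$.*

*Proof.* The hypotheses say that each column of $Z$ is the projection of the corresponding column of $X$ onto the cone $K=\{UVw:w\ge0\}$. Projection onto a cone is positively homogeneous, so $Z=Z\Theta\Theta^T$. By symmetry, $Z=\Theta\bar Z\Theta^T$ with $\bar Z\in\mathbb S^k$. Moreover, $\bar Z_{:a}$ is the projection of $B_{:a}$ onto $\bar K=\{x:\Theta x\in K\}$.

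Choose $\beta<\beta_s$, $c$ and $b_a$ as in Definition 2.5, and let $z$ be the projection of $c$ onto $\bar K$. Both the projection and the identity minus the projection are nonexpansive. Hence
$$
\bar Z_{:a}=b_a(z+\eta_a),\qquad(\bar Z-B)_{:a}=b_a(z-c+\zeta_a),\qquad\|\eta_a\|,\|\zeta_a\|\le\beta .
$$
A nonzero column $h$ of $\Theta^TUV$ satisfies $h\ge0$ and $(\bar Z-B)h\ge0$. This forces $z\ge c-\beta\mathbf 1\ge(1-\beta)\mathbf 1$.

Writing $\bar Z_{ia}=z_ib_a(1+\langle e_i/z_i,\eta_a\rangle)$, we obtain $\omega(Z)\le\omega(\bar Z)\le\beta/(1-\beta)<(s-1)^{-2}$. ∎

## 3. Local minimizers of SymTriNMF

We first show that a factorization of small spread can be moved off the boundary.

**Lemma 3.1 (positive factorizations).** *Let $(U,V)$ be feasible, with $Z$ as in Proposition 2.4. Every neighborhood of $(U,V)$ contains a point $(U',V')$ with $U',V'>0$ that has the same product $Z$ and the same signature.*

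*Proof.* Assume first that $V$ has no zero row. Then there is no nonzero self-stress. By Gordan's alternative, there is a matrix $G$ such that $UG$ is positive on the zeros of $U$ and $GV+VG^T$ is negative on the zeros of $V$. Take $U'=Ue^{tG}$ and $V'=e^{-tG}Ve^{-tG^T}$ with $t>0$ small.

In general, apply this to the indices of the nonzero rows of $V$. The remaining columns of $U$ do not affect $Z$, so we can perturb them to be positive. Finally replace $(U,V)$ by $(UP^{-1},PVP^T)$, where $P=I+t'J$ and $t'>0$ is small. ∎

**Theorem 3.2 (classification by signature).** *Let $X\in\mathbb S^n$ be arbitrary. Let $(U,V)$ be a stationary point of (2.1) with $\operatorname{rank}Z\le s$ and $\omega(Z)<(s-1)^{-2}$ for some $s\ge2$. Then $Z$ is a spectral truncation of $X$. The point is a local minimizer if and only if one of the following holds:*

1. *$Z=X$;*
2. *$V$ is nonsingular and $Z$ minimizes $\|X-Y\|_F$ over all symmetric $Y$ with $i_\pm(Y)\le i_\pm(V)$.*

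*Proof.* By (2.2), the pair $(RUV,U^TRU)$ is a self-stress. Hence $RUV=0$ and $XZ=Z^2$. Conditions 1 and 2 are each sufficient, because the signature of a nonsingular matrix is locally constant.

Conversely, let $(U,V)$ be a local minimizer. By Lemma 3.1 we may assume $U,V>0$, so the point is an unconstrained local minimizer.

Suppose that $Va=0$ for some $a\ne0$. For any $y$ and all small $t$, the point $(U+tya^T,V)$ has the same product and is again a local minimizer. Thus $(U+tya^T)^TR(U+tya^T)=0$. The coefficient of $t^2$ gives $y^TRy=0$ for all $y$, so $R=0$.

Now let $V$ be nonsingular. Suppose that $-R$ has a largest eigenvalue $\nu>0$, with unit eigenvector $y$. Then $y^TUV=0$, and for every $a$,
$$
\frac{d^2}{dt^2}f(U+tya^T,V)\Big|_{t=0}=2\|UVa\|^2-2\nu\,a^TVa\ge0 .
$$
Hence $U^TU\succeq\nu V^{-1}$.

Take $\nu'\in(0,\nu)$ outside the spectrum of $Z$. The matrix $\nu'V^{-1}-U^TU$ is negative semidefinite and nonsingular. Counting the negative eigenvalues of $\left(\begin{smallmatrix}\nu'V^{-1}&U^T\\U&I\end{smallmatrix}\right)$ through its two Schur complements gives
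$$
r=i_-(V)+i_-(I-Z/\nu').
$$
Letting $\nu'\uparrow\nu$, we see that $Z$ has $i_+(V)$ eigenvalues that are at least $\nu$.

Since $X=Z-R$ and $RZ=0$, the matrix $Z$ keeps the $i_+(V)$ largest positive eigenvalues of $X$. If $-R$ has no positive eigenvalue, then $Z$ keeps all of them. The same argument applies to the negative eigenvalues, and the Fact gives condition 2. ∎

**Corollary 3.3 (block models).** *Let $X$ be a block model with $k\ge2$ and $\beta(B)<\beta_{\min\{r,k\}}$. Then every stationary point of (2.1) yields a spectral truncation. The local minimizers are exactly the feasible points that satisfy condition 1 or 2 of Theorem 3.2.*

*Proof.* If a stationary point has $UV\ne0$, combine Lemma 2.6 and Theorem 3.2. If $UV=0$, then (2.2) gives $U^TXU\le0$, so $U=0$. Such a point is not a local minimizer, because $(t\mathbf 1\mathbf 1^T,V+tJ)$ has a smaller cost for small $t>0$. ∎

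For instance, let $B\succ0$. A local minimizer that is not an exact fit keeps only the $i_+(V)$ leading eigenvalues of $X$. The negative eigenvalues of $V$ are wasted.

**Proposition 3.4 (sharpness).** *Let $r\ge3$ and $\varepsilon>0$.*

1. *There is a block model with $k=r$ and $\beta(B)<\sqrt{r/(r-1)}\,(r-1)^{-2}+\varepsilon$ that has a stationary point with $XZ\ne Z^2$.*
2. *There is a positive matrix $X$ that has a local minimizer with $\omega(Z)<(r-1)^{-2}+\varepsilon$ and $XZ\ne Z^2$.*

*Proof.* Let $V=J-I$, so that $V^3=\frac{(r-1)^3}{r}J-(I-J/r)$. The matrix $I-J/r$ is the Gram matrix of vectors of squared length $1-1/r$. Hence $\omega(V^3)\le(r-1)^{-2}$.

For assertion 1, take $U=V$ and $X=V^3-tV^{-2}$ with $t>0$ small. Then $RUV=U^TRU=tI$ and $\langle R,Z\rangle=0$, but $RZ\ne0$. The contrast bound follows from (2.3).

For assertion 2, fix a small $\epsilon>0$ and give $U$ the $r(r-1)$ rows
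$$
(1-\epsilon)(\mathbf 1-e_l)^T+\epsilon(r-1)e_m^T,\qquad m\ne l .
$$
Group the rows by $l$, and let $E$ be the indicator matrix of the groups. The rows of group $l$ span $e_l^\perp$, and $E^TU=(r-1)V$. As $\epsilon\to0$ we have $Z\to EV^3E^T$, which gives the bound on the spread.

Put $X=Z-tEV^{-2}E^T$ with $t>0$ small. Then
$$
RUV=t(r-1)E,\qquad U^TRU=t(r-1)^2I .
$$
So the point is stationary, strict complementarity holds, and $RZ\ne0$.

Remove the scaling freedom by fixing $\mathbf 1^TU$. A critical direction $(\dot U,\dot V)$ vanishes on the zeros of $(U,V)$ and has $\mathbf 1^T\dot U=0$. The Hessian along it equals $\|\dot Z\|_F^2+O(t)\|(\dot U,\dot V)\|^2$.

If $\dot Z=0$, then $\dot U=UG$ for some $G$, since $U$ and $V$ have rank $r$. The zero pattern forces $G$ to be diagonal, and the normalization forces $G=0$. Then $\dot V=0$ as well. The second-order sufficient condition therefore holds for small $t$. ∎

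### 3.1. Removal of spurious minimizers by a barrier

On the open convex set $\Omega=\{U>0,\ V>0,\ V\succ0\}$, define $F=f+g_1+g_2$, where $\mu>0$ and
$$
\begin{aligned}
g_1(U)&=\mu\Big(\tfrac12\|U\|_F^2-\tfrac1n\sum_{i,l}\log U_{il}\Big),\\
g_2(V)&=\mu\Big(\tfrac12\|V\|_F^2-\sum_{l,m}\log V_{lm}-\log\det V\Big).
\end{aligned} \tag{3.1}
$$
Each $g_i$ is convex and is set to $+\infty$ outside its domain. The sublevel sets of $F$ are compact subsets of $\Omega$. A point is *second-order stationary* if $\nabla F=0$ and $\nabla^2F\succeq0$.

**Theorem 3.5 (landscape under noise).** *Fix $r\ge k\ge2$ and $\pi_0>0$. For each $n$, partition the nodes into $k$ communities of size at least $\pi_0n$, and let the columns of $\Theta_n$ be their normalized indicator vectors. Let $X_n^\circ=\Theta_nB_n\Theta_n^T$, where*
$$
B_n\to B,\qquad B>0,\qquad B\succ0,\qquad\beta(B)<\beta_k .
$$
*Let $\mu_n\to0$, and let the data $X_n\in\mathbb S^n$ satisfy $\|X_n-X_n^\circ\|=O(\mu_n)$. Then, uniformly over all second-order stationary points of $F$,*
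$$
\|UVU^T-X_n^\circ\|_F=O(\mu_n).
$$

*Proof.* Take any sequence of such points. It suffices to find a subsequence on which the bound holds, so we pass to subsequences freely. We drop the index $n$, and $c,C$ denote positive constants independent of it.

Put $N=X-X^\circ$ and $\Pi^\perp=I-\Theta\Theta^T$. Let $u_l$ and $v_l$ be the columns of $U$ and $V$, and set
$$
\Lambda_{il}=\frac1{nU_{il}},\qquad\Gamma_{lm}=\frac1{V_{lm}} .
$$
Stationarity reads
$$
2RUV=\mu(\Lambda-U),\qquad U^TRU=\mu(\Gamma+V^{-1}-V). \tag{3.2}
$$
Eliminating $R$ gives
$$
U^T\Lambda-2\Gamma V=U^TU+2I-2V^2. \tag{3.3}
$$

*Step 1: the factors are bounded.* By (3.2), $2\langle R,Z\rangle=\mu(r-\|U\|_F^2)$. Hence $\|Z\|_F^2\le\sqrt r\,\|X\|\|Z\|_F+\mu r/2$, and $Z$ is bounded. The diagonal of (3.3) gives
$$
2\|v_l\|^2=\|u_l\|^2+2r+1. \tag{3.4}
$$
Nonnegativity gives $V_{lm}\|u_l\|\|u_m\|\le\|Z\|_F$. If $V_{lm}$ were large, (3.4) would make both $u_l$ and $u_m$ large, which is impossible. So $V$ is bounded, and then so is $U$.

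Equation (3.4) also shows that $\|v_l\|\ge1$. Since $V\succ0$, we get $V_{ll}\ge\|v_l\|^2/\|V\|\ge c$. Therefore $\operatorname{tr}Z\ge c\|U\|_F^2$.

*Step 2: the product is nearly constant on blocks.* The map $t\mapsto1/(nt)-t$ is decreasing. Chebyshev's sum inequality within each community gives $\langle\Pi^\perp U,\Lambda-U\rangle\le0$. By (3.2),
$$
\|\Pi^\perp Z\|_F^2\le\langle\Pi^\perp Z,N\rangle\le\sqrt r\,\|N\|\,\|\Pi^\perp Z\|_F .
$$
With $\bar U=\Theta^TU$ and $\bar Z=\bar UV\bar U^T$, it follows that
$$
\|Z-\Theta\bar Z\Theta^T\|_F=O(\mu),\qquad\|R-\Theta(\bar Z-B_n)\Theta^T\|=O(\mu). \tag{3.5}
$$
In particular $\|\Pi^\perp R\|=O(\mu)$, and (3.2) yields $\|\Pi^\perp\Lambda\|_F=O(1)$.

Let $\bar U\to U_*$ and $V\to V_*$, and put $Z_*=U_*V_*U_*^T$ and $R_*=Z_*-B$. The matrix $V_*$ has no zero row. Passing to the limit gives
$$
R_*U_*V_*\ge0,\qquad\langle R_*,Z_*\rangle=0 .
$$

*Step 3: the limit is nonzero.* Let $\hat{\mathbf 1}=\mathbf 1/\sqrt n$ and $m=\hat{\mathbf 1}^TU\mathbf 1$. The inequality between arithmetic and harmonic means gives $\hat{\mathbf 1}^T\Lambda\mathbf 1\ge1/m$. We also have $\hat{\mathbf 1}^TX^\circ\ge c\hat{\mathbf 1}^T$ and $V\mathbf 1\ge\mathbf 1$.

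Multiply the first equation in (3.2) by $\hat{\mathbf 1}^T$ on the left and by $\mathbf 1$ on the right. This gives
$$
\mu/m+2cm\le Cm\|U\|_F^2+\mu m+C\mu .
$$
If $U\to0$, we would get $2\sqrt{c\mu}\le\mu/m+cm\le C\mu$, which is impossible. So $\operatorname{tr}Z$ stays away from zero and $Z_*\ne0$. Lemma 2.6, applied to the data $B$, gives $\omega(Z_*)<(k-1)^{-2}$.

*Step 4: the multipliers are bounded.* Put $\bar\Lambda=\Theta^T\Lambda\ge0$. By (3.3) and Step 2,
$$
\bar U^T\bar\Lambda-2\Gamma V=O(1),\qquad\operatorname{tr}\Gamma V=r^2 .
$$
If $(\bar\Lambda,2\Gamma)$ were unbounded, a limit of its normalizations would be a nonzero self-stress of $(U_*,V_*)$. Proposition 2.4 excludes this. Hence $\|\Lambda\|_F$ and $\|\Gamma\|_F$ are bounded, and (3.2) gives
$$
\|RZ\|_F=O(\mu),\qquad\mu V^{-1}\to U_*^TR_*U_* . \tag{3.6}
$$
Thus $Z_*$ is a spectral truncation of $B\succ0$, so $R_*\preceq0$. The limit in (3.6) is then both positive and negative semidefinite. Therefore $\mu\|V^{-1}\|\to0$.

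*Step 5: no eigenvalue is missed.* Suppose that $R_*\ne0$. Then $\operatorname{rank}Z_*<k\le r$, so $\lambda_r(Z)\to0$. Choose a unit vector $y_*$ with $R_*y_*=-\nu y_*$ and $\nu>0$. Put $y=\Theta y_*$, whose entries are at most $(\pi_0n)^{-1/2}$ in modulus.

Choose $a$ with $a^TVa=1$ such that $w=UVa$ has $\|w\|^2=\lambda_r(Z)$. Then $\|a\|^2\le\|V^{-1}\|$.

Fix $\eta>0$, and call row $i$ *bad* if $nU_{il}^2<\eta^2$ for some $l$. There are at most $\eta^2n\|\Lambda\|_F^2$ bad rows. Setting $y$ to zero on these rows gives a vector $y'$ with $\|y-y'\|\le C\eta$. Consequently,
$$
\begin{aligned}
\frac{d^2}{dt^2}F(U+ty'a^T,V)\Big|_{t=0}
&\le4\|w\|^2+2y'^TRy'+\mu(1+\eta^{-2})\|a\|^2\\
&\le-2\nu+C\eta+o(1).
\end{aligned}
$$
For small $\eta$ this contradicts $\nabla^2F\succeq0$. Hence $\bar Z\to B$.

Finally, (3.5) and (3.6) give $(\bar Z-B_n)\bar Z=O(\mu)$. Since $B$ is invertible, $\bar Z-B_n=O(\mu)$, and (3.5) completes the proof. ∎

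## 4. Block inertial Bregman proximal algorithm

Write $x=(x_1,x_2)=(U,V)$ and $F=f+g_1+g_2$. Here the $g_i$ are either the indicators of the constraints in (2.1) or the barriers (3.1). We use the kernels of [1],
$$
h_1=\tfrac32\|V\|_F^2\|U\|_F^4+(\|X\|_F\|V\|_F+1)\|U\|_F^2,\qquad h_2=\tfrac12(\|U\|_F^4+1)\|V\|_F^2 .
$$
They satisfy $\nabla_{ii}^2h_i\succeq I$ and $\nabla_{ii}^2h_i\succeq\nabla_{ii}^2f$, because
$$
\nabla_{11}^2f\preceq(6\|U\|^2\|V\|^2+2\|X\|\|V\|)I,\qquad\nabla_{22}^2f\preceq\|U\|^4I .
$$
Let $D_i(z;x)$ be the Bregman distance of $h_i$ in block $i$ between $z$ and $x_i$, with the other block fixed.

**Algorithm (BIBPA).** Fix $\alpha,\gamma>0$ with $\gamma+2\alpha<1$, and choose $x^0,x^{-1}\in\operatorname{dom}F$. Write $d^j=x^{j+1}-x^j$, $x^{j,0}=x^j$, $x^{j,1}=(x_1^{j+1},x_2^j)$ and $x^{j,2}=x^{j+1}$. For $j\ge0$ and $i=1,2$, compute
$$
x_i^{j+1}=\arg\min_z\Big\{\big\langle\nabla_if(x^{j,i-1})-\tfrac\alpha\gamma d_i^{j-1},z\big\rangle+\tfrac1\gamma D_i(z;x^{j,i-1})+g_i(z)\Big\}.
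$$

The subproblems are strongly convex. Put
$$
\theta=\frac{1-\gamma}{4\gamma},\qquad\kappa=\frac{1-\gamma-2\alpha}{4\gamma}>0,\qquad\mathcal L(x,x')=F(x)+\theta\|x-x'\|^2,
$$
and write $\mathcal L^j=\mathcal L(x^j,x^{j-1})$.

**Lemma 4.1 (descent along a path).** *The iterates satisfy*
$$
\mathcal L^{j+1}\le\mathcal L^j-\kappa\big(\|d^j\|^2+\|d^{j-1}\|^2\big). \tag{4.1}
$$
*Moreover, $F\le\mathcal L^0$ on the polygonal path through $x^0,x^{0,1},x^1,x^{1,1},\dots$*

*Proof.* In block $i$, the function
$$
m(z)=F(x^{j,i-1})+\langle\nabla_if(x^{j,i-1}),z-x_i^j\rangle+D_i(z;x^{j,i-1})+g_i(z)-g_i(x_i^j)
$$
is convex, majorizes $F$, and agrees with it at $x_i^j$. Compare the values of the subproblem at $x_i^{j+1}$ and $x_i^j$. Using $D_i\ge\frac12\|d_i^j\|^2$ and Young's inequality, we get
$$
m(x_i^{j+1})\le F(x^{j,i-1})-(\theta+\kappa)\|d_i^j\|^2+(\theta-\kappa)\|d_i^{j-1}\|^2 .
$$
Summing over $i$ gives (4.1). The same inequalities show that $m\le\mathcal L^j$ at both ends of each segment. By convexity, this bound holds along the segment. ∎

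**Theorem 4.2 (convergence to second-order points).** *Let the $g_i$ be the barriers (3.1). For every $(x^0,x^{-1})\in\Omega^2$, BIBPA converges to a stationary point of $F$. For almost every such pair, the limit is second-order stationary.*

*Proof.* By (4.1), the iterates stay in a compact subset of $\Omega$. The optimality condition of the subproblem is
$$
\nabla_ih_i(x^{j,i})-\nabla_ih_i(x^{j,i-1})+\gamma\nabla_if(x^{j,i-1})+\gamma\nabla g_i(x_i^{j+1})=\alpha d_i^{j-1}. \tag{4.2}
$$
Local Lipschitz continuity therefore gives
$$
\|\nabla\mathcal L(x^{j+1},x^j)\|\le C\big(\|d^j\|+\|d^{j-1}\|\big). \tag{4.3}
$$
The function $\mathcal L$ is analytic on $\Omega^2$. By [3, Theorem 2.9], a precompact sequence that satisfies sufficient decrease and a relative error bound for such a function converges to a critical point. These two conditions are (4.1) and (4.3) for the sequence $(x^j,x^{j-1})$, so the first assertion follows.

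By (4.2), the map $T:(x^j,x^{j-1})\mapsto(x^{j+1},x^j)$ is smooth on $\Omega^2$. The derivative of $x^{j+1}$ with respect to $x^{j-1}$ is block triangular, with diagonal blocks $-\alpha(\nabla_{ii}^2h_i+\gamma\nabla^2g_i)^{-1}$. Hence $DT$ is invertible everywhere.

By [13, Theorem 2], the orbits of such a map that converge to a fixed point where $DT$ has spectral radius above $1$ start in a null set. It remains to verify this spectral condition at a stationary point $x^\star$ with $\nabla^2F(x^\star)\not\succeq0$.

The linearization of (4.2) at $x^\star$ is BIBPA applied to the quadratic parts of $f$, $g_i$ and $h_i$. These satisfy the same Hessian inequalities. So (4.1) and (4.3) hold for the linear recursion, with $\mathcal L$ replaced by its quadratic part $Q$.

Every quadratic form satisfies $|Q|\le C\|\nabla Q\|^2$. Hence $Q^{j+1}\le Q^j-c|Q^{j+1}|$ for some $c\in(0,1)$. Start the linear recursion at $(v,v)$, where $v$ is a direction of negative curvature. Then $Q^0<0$ and $|Q^j|\ge(1-c)^{-j}|Q^0|$. This exponential growth shows that the spectral radius exceeds $1$. ∎

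## 5. Application to community detection

We first show that the original problem (2.1) has traps on sampled graphs.

**Theorem 5.1 (signature traps).** *Fix $k,r\ge2$ and $0<q<p<1$. Let $X=A$ be the adjacency matrix of a random graph with $k$ communities of equal size. Its edges, including loops, appear independently, with probability $p$ within communities and $q$ between them. With probability tending to $1$, the feasible set of (2.1) has a nonempty relatively open subset $\mathcal O$ with the following properties:*

1. *$\mathcal O$ contains a local minimizer;*
2. *if $x^0\in\mathcal O$ and $x^{-1}$ is close enough to $x^0$, then BIBPA for (2.1) never leaves $\mathcal O$;*
3. *every point of $\mathcal O$ satisfies $\|Z-\mathbb EA\|_F\ge\|\bar pJ-\mathbb EA\|_F$, where $\bar p=q+(p-q)/k$.*

*Proof.* Let $f_0$ be the minimum of $\frac12\|A-Y\|_F^2$ over symmetric $Y$ with $i_+(Y)\le1$ and $i_-(Y)\le r-2$. Define
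$$
\mathcal O=\{(U,V)\text{ feasible}:\ f(U,V)<f_0,\ i_+(V)\le1\}.
$$
On $\mathcal O$ we have $i_-(V)\ge r-1$. Since $V\ge0$ is nonzero, its signature is $(1,r-1)$. So $\mathcal O$ is both open and closed in the feasible part of $\{f<f_0\}$.

Property 2 now follows from Lemma 4.1. Property 3 follows from the Fact, because $\mathbb EA\succeq0$ has leading component $\bar pJ$.

For property 1, minimize $f$ over the feasible points with $i_+(V)\le1$. We may restrict to unit columns of $U$: rescale the nonzero columns, and replace any zero column while setting the corresponding row and column of $V$ to zero. Then $V_{lm}\le\|Z\|_F$, so the minimum is attained. If $\mathcal O$ is nonempty, a minimizer lies in $\mathcal O$ and is a local minimizer of (2.1).

It remains to show that $\mathcal O\ne\emptyset$. After scaling, $N=A-\mathbb EA$ is a generalized Wigner matrix. The local semicircle law and rigidity [7] give the following with probability tending to $1$:

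- $\|N\|=O(\sqrt n)$, and $\ell:=-\lambda_{\min}(N)$ has order $\sqrt n$;
- the $r+k$ smallest eigenvalues of $N$ equal $-(1+o(1))\ell$;
- their unit eigenvectors have entries of modulus at most $n^{-1/2+o(1)}$.

Let $(\lambda_1,v)$ be the Perron pair of $A$, with $\|v\|=1$. The Davis–Kahan theorem gives $\|v-\mathbf 1/\sqrt n\|=O(n^{-1/2})$. Combining this with $\lambda_1v=Av$ and the concentration of the degrees, we get $\lambda_1v_i^2\to\bar p$ uniformly in $i$.

In the span of the $r+k$ eigenvectors above, choose orthonormal vectors $y_1,\dots,y_{r-1}$ that are orthogonal to $v$ and to the range of $\mathbb EA$. Put $Y=\lambda_1vv^T-\ell\sum_jy_jy_j^T$. Then
$$
\|A-Y\|_F^2=\|A\|_F^2-\lambda_1^2-(r-1-o(1))\ell^2 .
$$
Since $\lambda_{\min}(A)\ge-\ell$, the Fact gives $2f_0\ge\|A\|_F^2-\lambda_1^2-(r-2)\ell^2$. Hence $\frac12\|A-Y\|_F^2<f_0$.

To factor $Y$, let $p_1,\dots,p_r$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{r-1}$. The vectors
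$$
\sqrt{\ell/\lambda_1}\;\big(y_1(i),\dots,y_{r-1}(i)\big)/v_i
$$
tend to zero uniformly in $i$. They are therefore convex combinations $\sum_lt_{il}p_l$. Set $U_{il}=\sqrt{\lambda_1}\,v_it_{il}$ and $V_{lm}=1-\langle p_l,p_m\rangle$. Then $UVU^T=Y$, and $V=\frac r{r-1}(J-I)$ has exactly one positive eigenvalue. So $(U,V)\in\mathcal O$. ∎

The barrier removes these traps. Fix $k\ge2$ and a matrix $P\in\mathbb S^k$ with $P>0$ and $P\succ0$. Let the community proportions converge to $\pi_1,\dots,\pi_k>0$. Join distinct nodes of communities $a$ and $b$ independently with probability $dP_{ab}/n$, where $d=d_n\ge\log n$.

With $D=\operatorname{diag}(\pi)$, call a shift $\tau\ge0$ *admissible* if
$$
\beta\big(D^{1/2}(P+\tau J)D^{1/2}\big)<\beta_k .
$$
Every $\tau\ge k^2\max_{a,b}P_{ab}/\sqrt{\min_a\pi_a}$ is admissible, as one sees by taking $c_a=\sqrt{\pi_a/\min_b\pi_b}$ in Definition 2.5. For equal communities and $P=(p-q)I+qJ$, inequality (2.3) shows that $\tau=0$ is admissible when $(p-q)/q\le\beta_k$.

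**Theorem 5.2 (community recovery).** *In this model, fix $r\ge k$ and an admissible $\tau$. Take $X=A/d+\tau J/n$ and $\mu=d^{-1/2}$ in (3.1). Let $X^\circ$ have the entry $(P_{ab}+\tau)/n$ for nodes in communities $a$ and $b$. There is a constant $C$ such that, with probability tending to $1$, the following hold:*

1. *every second-order stationary point of $F$ satisfies $\|UVU^T-X^\circ\|_F\le C/\sqrt d$;*
2. *at each such point, $k$-means on the rows of $UVU^T$, solved within a fixed constant factor, mislabels at most $Cn/d$ nodes;*
3. *BIBPA converges to such a point from almost every $(x^0,x^{-1})\in\Omega^2$.*

*Proof.* For graphs with independent edges of probability $O(d/n)$ and $d\ge\log n$, one has $\|A-\mathbb EA\|=O(\sqrt d)$ with probability at least $1-1/n$ [14, Theorem 5.2]. The missing diagonal contributes $O(1/n)$ to $X-X^\circ$. Thus $\|X-X^\circ\|=O(\mu)$.

Apply Theorem 3.5 with $B=D^{1/2}(P+\tau J)D^{1/2}$, choosing for each $n$ a nearly worst graph that obeys this norm bound. This gives assertion 1 with a uniform constant. Assertion 3 is Theorem 4.2.

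For assertion 2, let $\hat X$ be the matrix of assigned centers. Since $X^\circ$ has $k$ distinct rows, it is a competitor in the $k$-means problem. Hence $\|\hat X-X^\circ\|_F^2=O(1/d)$.

Because $P$ is nonsingular, distinct rows of $X^\circ$ are at distance at least $c/\sqrt n$. All but $O(n/d)$ nodes have their center within $c/(3\sqrt n)$ of their row of $X^\circ$. Each community contains such nodes, and there are only $k$ centers. So these nodes are labeled correctly, up to a permutation of the labels. ∎

## 6. Final remarks

For block models of low contrast, the signature of the middle factor is the only source of spurious local minimizers in SymTriNMF. On sampled graphs a wrong signature can trap BIBPA. For assortative models, a vanishing barrier gives recovery from almost every start, using only an upper bound on the number of communities to set the rank.

Several limitations remain.

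- The recovery theorem concerns the barrier problem, whose $V$-subproblem is a small convex program. We do not know whether the entrywise barriers can be dropped.
- We give no bound on the number of iterations.
- The error rate matches the standard bound for spectral clustering [14]. The new point is that a local tri-factorization method attains it without a spectral initialization.
- The example in Proposition 3.4(1) is disassortative, so positive definite models may allow a larger threshold.
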